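# A SHORT PROOF OF THE MAXIMUM NOISE LEVEL ESTIMATE IN BLACK-BOX OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient-free method is useful only if it survives errors in the function values. Lobanov and Gasnikov showed that, for non-smooth convex problems, the smoothing scheme with $l_2$ randomization retains accuracy $\varepsilon$ under adversarial noise with Lipschitz constant $\Delta\lesssim\varepsilon/\sqrt d$. We give a short self-contained proof. Its main step is that a slightly biased gradient oracle coincides with an unbiased one, throughout the run, with probability at least $1/2$. The proof uses no concentration of measure and never examines the iterations of the first-order method. It also shows that the factor $\sqrt d$ can be dropped.

*Key words and phrases*: black-box optimization, Lipschitz noise, smoothing scheme, coupling.

## §1. Introduction

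Adversarial noise is a basic obstacle in black-box optimization: unlike a centered random error, it cannot be removed by repeating a measurement. We study its effect on the problem

$$\min_{x\in Q\subseteq\mathbb R^d}\{f(x):=\mathbb E_\xi f(x,\xi)\},\tag{1}$$

where $f$ is convex and non-smooth, and only perturbed values of $f(x,\xi)$ are observed.

The usual approach is to smooth $f$ and supply a first-order method with a finite-difference approximation of the gradient. Averaging over a ball was used for this purpose in [3], and the symmetric two-point approximation was analyzed in [4]. The smoothing scheme of [2] combines them with an arbitrary batched first-order method. The resulting algorithm is judged by three criteria: the number of iterations $N$, the number of oracle calls $T$, and the largest noise level $\Delta$ that it tolerates.

For $\Delta$-Lipschitz noise, Dvinskikh et al. [5] obtained the level $\varepsilon/\sqrt d$ for mirror descent on a compact set. Lobanov and Gasnikov [1, Theorem 1] stated it for the smoothing scheme in general: the level $\Delta\lesssim\varepsilon/(\sqrt dR)$, where $R$ is the initial distance to a solution, preserves the accuracy and the optimal orders of $N$ and $T$. For highly smooth convex functions, Loginov et al. [7] recently obtained the dimension-free level $\Delta\asymp\varepsilon$ by analyzing specific methods.

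These arguments have two substantial ingredients. The first is a second moment bound, drawn from concentration of measure [1, 4] or from the Poincaré inequality on the sphere [7]. The second is the fact that the bias does not accumulate over the iterations. It is proved for particular methods in [5, 7], assumed in [6, §4.2], and used without proof in [1].

We prove the theorem of [1] with both ingredients replaced by elementary steps.

- The second moment is bounded by one integration along a random half-circle. This is a spherical form of the rotation argument of Maurey and Pisier [8].
- The analysis of biased iterations is avoided altogether. A rare, large correction makes the oracle unbiased, and with probability at least $1/2$ the method never encounters it.

The closest precedent we know for the second step is due to Attia and Koren [9], who couple a light-tailed oracle with a bounded one having the same mean. Our coupling changes the mean. The fact that a rare outlier can shift a mean unnoticed is familiar from lower bounds in mean estimation [10], and rare reweighted corrections also appear in randomized debiasing [11].

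## §2. Notation and Assumptions

*Notation.* As in the smoothing scheme of [2], $p\in[1,2]$ and $1/p+1/q=1$, so that $\|\cdot\|_q\leqslant\|\cdot\|_2\leqslant\|\cdot\|_p$. The set $Q$ is closed and convex, and $Q_\gamma$ is its closed Euclidean $\gamma$-neighborhood. We fix a starting point $x^0\in Q$ and a solution $x_*$ of (1), and put $f^*=f(x_*)$. As in [1], $R$ denotes $\|x^0-x_*\|_p$ enlarged by the logarithmic factors in $d$ that enter the complexity of the first-order method. The sign $\lesssim$ hides absolute constants.

The vectors $e$ and $\tilde e$ are uniform on the Euclidean unit sphere and unit ball, respectively, and are independent of $\xi$. If $v$ is uniform on the unit sphere of $\mathbb R^n$, then for every integer $k\geqslant1$

$$\mathbb E\langle a,v\rangle^{2k}=\frac{1\cdot3\cdots(2k-1)}{n(n+2)\cdots(n+2k-2)}\,\|a\|_2^{2k}.\tag{2}$$

This follows by writing a standard Gaussian vector as $v$ times an independent length.

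*Assumptions on the objective function.*

**Assumption 1** (Lipschitz continuity). *On $Q_\gamma$, the function $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz in the $l_p$-norm, and $\mathbb E M^2(\xi)\leqslant M^2$. The corresponding constants for the $l_2$-norm are denoted by $M_2(\xi)$ and $M_2$.*

**Assumption 2** (Convexity). *The function $f$ is convex on $Q_\gamma$.*

We may take $M\leqslant M_2$. We also suppose that $0<\varepsilon\leqslant M_2R$, since for larger $\varepsilon$ the point $x^0$ is already an $\varepsilon$-solution.

*Assumptions on the deterministic noise.*

**Definition 1** (Zero-order oracle). *A query at $x\in Q_\gamma$ returns $f_\delta(x,\xi)=f(x,\xi)+\delta(x)$. Two points may be queried with the same $\xi$.*

**Assumption 3** (Lipschitz noise). *On $Q_\gamma$, the function $\delta$ is $\Delta$-Lipschitz in the $l_2$-norm.*

These are Assumptions 1, 3 and 4 of [1], stated on the set where the queries are made. Composing with the Euclidean projection onto $Q_\gamma$, we extend $f(\cdot,\xi)$ and $\delta$ to $\mathbb R^d$ with the same $l_2$ Lipschitz constants.

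## §3. Idea of the smoothing scheme

This section recalls the noiseless scheme. Its two lemmas are standard [2, 3], and we include their proofs. For $F:\mathbb R^d\to\mathbb R$ put

$$F_\gamma(x)=\mathbb E F(x+\gamma\tilde e),\qquad G_F(x,e)=\frac d{2\gamma}\big(F(x+\gamma e)-F(x-\gamma e)\big)e.$$

**Lemma 1.** *If $F$ is $K$-Lipschitz in the $l_2$-norm, then $F_\gamma$ is continuously differentiable and*

$$\nabla F_\gamma(x)=\frac d\gamma\,\mathbb E[F(x+\gamma e)e]=\mathbb E\,G_F(x,e),\qquad\|\nabla F_\gamma(x)\|_2\leqslant K.$$

**Proof.** For smooth $F$, the first equality is the divergence theorem on a ball of radius $\gamma$, whose ratio of surface area to volume is $d/\gamma$. It passes to uniform limits, and mollification makes $F$ a uniform limit of smooth $K$-Lipschitz functions. The second equality follows from the symmetry $e\mapsto-e$. Finally, $F_\gamma$ is an average of $K$-Lipschitz functions. □

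**Lemma 2.** *Under Assumptions 1 and 2, $f_\gamma$ is convex on $Q$. With $L=\sqrt dM/\gamma$, for all $x,y\in Q$,*

$$f(x)\leqslant f_\gamma(x)\leqslant f(x)+\gamma M_2,\qquad\|\nabla f_\gamma(y)-\nabla f_\gamma(x)\|_q\leqslant L\|y-x\|_p.$$

**Proof.** Averaging preserves convexity. The two bounds on $f_\gamma$ follow from Jensen's inequality and the Lipschitz condition. If $\|r\|_p\leqslant1$, then Lemma 1 and (2) with $k=1$ give

$$\langle\nabla f_\gamma(y)-\nabla f_\gamma(x),r\rangle\leqslant\frac d\gamma M\|y-x\|_p\,\mathbb E|\langle e,r\rangle|\leqslant L\|y-x\|_p.\qquad\square$$

From now on $\gamma=\varepsilon/(4M_2)$. The scheme applies a method for smooth convex problems to $f_\gamma$. A *gradient oracle* is a measurable map $g(x,\eta)\in\mathbb R^d$, $x\in Q$, where every call uses a fresh independent copy of the random variable $\eta$.

**Definition 2** (First-order method, cf. [2, §2]). *By $\mathbf A(L,\sigma^2)$ we mean any method, possibly randomized, that makes at most $T\geqslant1$ gradient oracle calls in $N=N(L,\varepsilon)$ iterations, returns a point $x^N\in Q$, and guarantees*

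$$\mathbb Ef_\gamma(x^N)\leqslant f_\gamma(x_*)+\varepsilon/4$$

*for every oracle such that*

$$\mathbb E\,g(x,\eta)=\nabla f_\gamma(x),\qquad\mathbb E\|g(x,\eta)-\nabla f_\gamma(x)\|_q^2\leqslant\sigma^2\qquad(x\in Q).\tag{3}$$

Any method that solves the smoothed problem to accuracy $\varepsilon/4$ under (3) qualifies. Nothing is assumed about its behavior with a biased oracle. The methods considered in [1] have optimal oracle complexity, that is,

$$T\leqslant C\max\{N,\ \sigma^2R^2/\varepsilon^2\}\tag{4}$$

with a constant $C\geqslant1$. The main example is the batched accelerated gradient method, which satisfies (4) with $N\lesssim\sqrt{LR^2/\varepsilon}=2d^{1/4}\sqrt{MM_2}\,R/\varepsilon$, rounded up; see [12] and [2, §2].

The gradient-free algorithm is $\mathbf A(L,\sigma^2)$ run with the $l_2$ randomization

$$g(x,\xi,e)=\frac d{2\gamma}\big(f_\delta(x+\gamma e,\xi)-f_\delta(x-\gamma e,\xi)\big)e=G_{f(\cdot,\xi)+\delta}(x,e).\tag{5}$$

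## §4. Main Results

We begin with the second moment. Put

$$\kappa=5d\,\big(\mathbb E\|e\|_q^4\big)^{1/2}.$$

Then $\kappa=5d$ for $p=2$, and always $\kappa\geqslant5$, because $\|e\|_q\geqslant d^{-1/2}$. Remark 1 gives the order of $\kappa$ for other $p$.

**Lemma 3** (Second moment). *If $F$ is $K$-Lipschitz in the $l_2$-norm, then $\mathbb E\|G_F(x,e)\|_q^2\leqslant\kappa K^2$.*

**Proof.** For $d=1$ we have $|G_F|\leqslant K$, so let $d\geqslant2$. By mollification we may assume that $F$ is smooth. Complete $e$ to a uniformly random orthonormal pair $(e,w)$, and join $e$ to $-e$ by the half-circle $u_t=e\cos t+w\sin t$. Then $G_F=d\cdot he$, where

$$h=\frac{F(x+\gamma e)-F(x-\gamma e)}{2\gamma}=-\frac12\int_0^\pi\langle\nabla F(x+\gamma u_t),\dot u_t\rangle\,dt.$$

For each $t$, the pair $(u_t,\dot u_t)$ is again a uniformly random orthonormal pair. Thus, given $u_t$, the velocity $\dot u_t$ is uniform on the unit sphere of $u_t^\perp$. By (2) with $n=d-1$ and $k=2$, the integrand has fourth moment at most $3K^4/(d^2-1)\leqslant4K^4/d^2$. Jensen's inequality gives

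$$(\mathbb Eh^4)^{1/2}\leqslant\Big(\frac\pi2\Big)^2\,\frac{2K^2}d\leqslant\frac{5K^2}d.$$

By the Cauchy–Schwarz inequality, $\mathbb E\|G_F\|_q^2\leqslant d^2(\mathbb Eh^4)^{1/2}(\mathbb E\|e\|_q^4)^{1/2}\leqslant\kappa K^2$. □

The next lemma takes the place of a convergence analysis with biased gradients.

**Lemma 4** (Bias). *Let Assumptions 1 and 2 hold. Let $g$ be a gradient oracle with bias $b(x)=\mathbb E\,g(x,\eta)-\nabla f_\gamma(x)$, and suppose that for all $x\in Q$*

$$\|b(x)\|_q\leqslant\frac\sigma{\sqrt{8T}},\qquad\big(\mathbb E\|g(x,\eta)-\nabla f_\gamma(x)\|_q^2\big)^{1/2}\leqslant\frac\sigma2.$$

*Then the output $x^N$ of $\mathbf A(L,\sigma^2)$ run with $g$ satisfies $\mathbb Ef(x^N)-f^*\leqslant\varepsilon$.*

**Proof.** Let $\beta\in\{0,1\}$ be an independent coin with $\mathbb P(\beta=1)=1/(2T)$. For the analysis only, consider the oracle

$$\hat g(x,\eta,\beta)=g(x,\eta)-2T\beta\,b(x).$$

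It is unbiased, since $\mathbb E[2T\beta]=1$. Since $\mathbb E(2T\beta)^2=2T$, Minkowski's inequality gives

$$\big(\mathbb E\|\hat g-\nabla f_\gamma(x)\|_q^2\big)^{1/2}\leqslant\frac\sigma2+\sqrt{2T}\,\|b(x)\|_q\leqslant\sigma.$$

So $\hat g$ satisfies (3). By Definition 2 and Lemma 2, the output $\hat x^N$ obtained with $\hat g$ satisfies $\mathbb Ef(\hat x^N)-f^*\leqslant\varepsilon/4+\gamma M_2=\varepsilon/2$.

Now run the method with $g$ and with $\hat g$, using the same $\eta_1,\dots,\eta_T$ and the same internal randomness. On the event $E=\{\beta_1=\dots=\beta_T=0\}$ the two runs coincide. This event has probability at least $1/2$ by the union bound. It is independent of $x^N$, which does not involve the coins. As $f-f^*\geqslant0$ on $Q$,

$$\frac\varepsilon2\geqslant\mathbb E\big[(f(\hat x^N)-f^*)\mathbf 1_E\big]=\mathbb P(E)\,\mathbb E\big[f(x^N)-f^*\big]\geqslant\frac12\,\mathbb E\big[f(x^N)-f^*\big].\qquad\square$$

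**Theorem 1.** *Let Assumptions 1–3 hold and let $\sigma\geqslant6\sqrt\kappa M_2$. Any method $\mathbf A(L,\sigma^2)$ run with the approximation (5) achieves $\mathbb Ef(x^N)-f^*\leqslant\varepsilon$, using $N$ iterations and at most $2T$ function values, provided that*

$$\Delta\leqslant\min\Big\{M_2,\ \frac\sigma{\sqrt{8T}}\Big\}.\tag{6}$$

*In particular, suppose that the method satisfies (4), and take $\sigma^2=\max\{36\kappa M_2^2,\ N\varepsilon^2/R^2\}$. Then $T\leqslant C\max\{N,\ 36\kappa M_2^2R^2/\varepsilon^2\}$, the same order as without noise, and every noise level*

$$\Delta\leqslant\frac{\varepsilon}{\sqrt{8C}\,R}\tag{7}$$

*is admissible. A fortiori, so is the level $\Delta\lesssim\varepsilon/(\sqrt dR)$ of [1, Theorem 1].*

**Proof.** Average (5) first over $\xi$ and then over $e$. Lemma 1 gives $\mathbb E\,g=\nabla f_\gamma+\nabla\delta_\gamma$, and hence

$$\|b(x)\|_q\leqslant\|\nabla\delta_\gamma(x)\|_2\leqslant\Delta\leqslant\frac{\sigma}{\sqrt{8T}}.$$

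The function $f(\cdot,\xi)+\delta$ is $(M_2(\xi)+\Delta)$-Lipschitz, and $\|\nabla f_\gamma\|_q\leqslant M_2$. By Lemma 3 and Minkowski's inequality,

$$\big(\mathbb E\|g-\nabla f_\gamma(x)\|_q^2\big)^{1/2}\leqslant\sqrt\kappa\,(M_2+\Delta)+M_2\leqslant3\sqrt\kappa M_2\leqslant\frac\sigma2.$$

Lemma 4 now yields the first claim.

For the second claim, the choice of $\sigma$ turns (4) into $T\leqslant C\sigma^2R^2/\varepsilon^2$, which is the stated bound on $T$. Together with $\varepsilon\leqslant M_2R$, it shows that (7) implies (6). □

The argument in [1] consists of a second moment bound of order $\kappa(M_2^2+\Delta^2)$ and a bias bound of order $\sqrt d\,\Delta$. The proof above recovers the first, improves the second to $\Delta$, and supplies the passage from these bounds to the accuracy of the output. It requires neither a bounded set $Q$ nor any control of the distance from the iterates to $x_*$. We close the section with some complements.

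**Remark 1** (Order of $\kappa$). For an integer $k\geqslant2$, Jensen's inequality, (2) and the bound $1\cdot3\cdots(2k-1)\leqslant k^k$ give

$$\big(\mathbb E\|e\|_{2k}^4\big)^{1/2}\leqslant\big(d\,\mathbb Ee_1^{2k}\big)^{1/k}\leqslant k\,d^{1/k-1}.$$

Since $\|e\|_q^2\leqslant d^{\max\{2/q-1/k,\,0\}}\|e\|_{2k}^2$, we get $\kappa\leqslant5k\,d^{\max\{2/q,\,1/k\}}$. Taking $k=\max\{2,\lceil\min\{q/2,\ln d\}\rceil\}$ yields

$$\kappa\lesssim\min\{q,\ 1+\ln d\}\,d^{2-2/p},$$

which is the order of the constant $\kappa(p,d)$ in [1].

**Remark 2** (Choice of $\sigma$). The term $N\varepsilon^2/R^2$ in $\sigma^2$ matters only when $N$ dominates in (4), and it is not needed to reach the level of [1]. Indeed, take $\sigma^2=36\kappa M_2^2$ and any method, accelerated or not, that satisfies (4) with $N\lesssim1+LR^2/\varepsilon$. Since $L\leqslant4\sqrt dM_2^2/\varepsilon$, we have $T\lesssim\sqrt d\,\sigma^2R^2/\varepsilon^2$. Thus (6) already allows $\Delta\lesssim\varepsilon/(d^{1/4}R)$.

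**Remark 3** (Smooth setting). The value of $L$ plays no part in the proof of Theorem 1, and $\gamma$ enters only through the inequalities $f\leqslant f_\gamma\leqslant f+\varepsilon/4$. If $f$ has a Lipschitz gradient on $Q_\gamma$, then $f_\gamma$ inherits its constant on $Q$. The theorem then holds with that constant as $L$ and with any $\gamma$ satisfying these inequalities.

**Remark 4** (Sharpness). A known example (cf. [7, Proposition E.7]) shows that (7) is optimal up to a constant and the logarithmic factors in $R$. Let $Q$ be the $l_p$-ball of radius $\rho$ centered at $x^0=0$. For $\Delta\leqslant M$, put $f_\pm(x)=\pm\Delta x_1$ and $\delta_\pm=-f_\pm$. Both oracles always return zero, while the two errors at any point of $Q$ sum to $2\Delta\rho$. Hence accuracy $\varepsilon$ on both problems forces $\Delta\leqslant\varepsilon/\rho$.

## §5. Conclusion

The noise level estimate of Lobanov and Gasnikov follows from the divergence theorem, an integral along a half-circle and a coupling of two runs. Tolerance to Lipschitz noise does not have to be verified method by method, because it is a consequence of the guarantee for unbiased oracles with bounded variance. For every method with optimal oracle complexity, the resulting level is of order $\varepsilon/R$.

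## References

1. A. Lobanov and A. Gasnikov, *Improved maximum noise level estimation in black-box optimization problems.* — Zap. Nauchn. Semin. POMI **540** (2024).
2. A. Gasnikov, A. Novitskii, V. Novitskii, F. Abdukhakimov, D. Kamzolov, A. Beznosikov, M. Takáč, P. Dvurechensky, and B. Gu, *The power of first-order smooth optimization for black-box non-smooth problems*, in: International Conference on Machine Learning (2022), pp. 7241–7265; arXiv:2201.12289.
3. A. D. Flaxman, A. T. Kalai, and H. B. McMahan, *Online convex optimization in the bandit setting: gradient descent without a gradient*, in: ACM-SIAM Symposium on Discrete Algorithms (2005), pp. 385–394.
4. O. Shamir, *An optimal algorithm for bandit and zero-order convex optimization with two-point feedback.* — J. Mach. Learn. Res. **18** (2017); arXiv:1507.08752.
5. D. Dvinskikh, V. Tominin, Y. Tominin, and A. Gasnikov, *Gradient-free optimization for non-smooth minimax problems with maximum value of adversarial noise*, arXiv:2202.06114 (2022).
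6. B. Alashqar, A. Gasnikov, D. Dvinskikh, and A. Lobanov, *Gradient-free federated learning methods with $l_1$ and $l_2$-randomization for non-smooth convex stochastic optimization problems*, arXiv:2211.10783 (2022).
7. T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov, *Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions*, arXiv:2610.05517 (2026).
8. G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in: Probability and Analysis, Lecture Notes in Math. **1206**, Springer (1986), pp. 167–241.
9. A. Attia and T. Koren, *A general reduction for high-probability analysis with general light-tailed distributions*, arXiv:2403.02873 (2024).
10. L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, *Sub-Gaussian mean estimators.* — Ann. Statist. **44**(6) (2016), pp. 2695–2725.
11. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *Stochastic bias-reduced gradient methods*, arXiv:2106.09481 (2021).
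12. G. Lan, *An optimal method for stochastic composite optimization.* — Math. Program. **133** (2012), pp. 365–397.
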